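# Factorization-based sampling of generic Determinantal Point Processes is unconditionally stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulson showed that a modified, unpivoted $LU$ factorization samples any finite Determinantal Point Process (DPP), Hermitian or not, in about $\frac23n^3$ operations. His theorem assumes exact arithmetic. He observed invalid samples in single precision and left the error analysis open.

This article proves the finite-precision theorem for the same class of kernels. With unit roundoff $u$, the sampler's output is within $O(n^3u)$ of the target in total variation, with no assumption on symmetry, scaling, conditioning or pivot growth. This order is attained in round-to-nearest arithmetic. Accumulating inner products in extended precision reduces the error to $O(n^2u)$, which is optimal among all algorithms that read the rounded kernel. For sparse kernels, $n^3$ is replaced by the operation count.

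We also show that every DPP with a rational kernel can be sampled exactly with $O(n^3)$ expected operations on numbers of logarithmic length. The proofs bound rounding errors by mixed volumes and apply the Alexandrov–Fenchel inequality.

## 1 Introduction

Determinantal Point Processes originate in Macchi's work on fermions [13] and are now a standard model of diversity in machine learning [11]. Several important examples, including domino tilings and the trajectories of loop-free Markov chains [5], come with kernels that are not Hermitian.

**Definition 1.** A matrix $K\in\mathbb C^{n\times n}$ is a **marginal kernel** if some random subset $\mathbf Y$ of $[n]=\{0,\dots,n-1\}$ satisfies $\mathbb P[S\subseteq\mathbf Y]=\det(K_S)$ for all $S\subseteq[n]$. Here $K_S$ is the principal submatrix on $S$. We write $\mathbf Y\sim\mathrm{DPP}(K)$.

Our starting point is the following theorem, which builds on the sequential sampler of Launay, Galerne and Desolneux [12].

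**Theorem 1 (Poulson [14, Theorem 2]).** *Apply Gaussian elimination without pivoting to a marginal kernel $K$. Before eliminating an index, keep it with probability equal to its current diagonal entry, and subtract one from that entry if it is rejected. In exact arithmetic the kept set has law $\mathrm{DPP}(K)$, and its probability is the product of the moduli of the pivots. The cost is about $\frac23n^3$ operations.*

Poulson reports that single-precision runs produce inconsistent tilings of large Aztec diamonds. He calls for a probabilistic error analysis. As a possible remedy he suggests *maximum-entropy pivoting*, which selects the diagonal entry closest to $\frac12$.

Subsequent work has reduced the cost of sampling for Hermitian or low-rank kernels [2, 3, 9] and has treated Pfaffian processes [7]. The closest work on accuracy concerns perturbations of the input. Gatmiry, Aliakbarpour and Jegelka [8] compare symmetric kernels whose eigenvalues are bounded away from $0$ and $1$. Bittel, Mele, Eisert and Leone [4] prove a trace-norm bound for free-fermionic states, which bounds the total variation distance between any two Hermitian DPPs. These results do not cover non-Hermitian kernels, whose entries can be arbitrarily large. Nor do they cover the rounded Schur complements, which need not be marginal kernels at all. We know of no earlier guarantee for generic kernels with $O(\log n)$ bits of precision.

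The main contribution of this article is such a guarantee for the algorithm of Theorem 1, changed only by clipping computed probabilities to $[0,1]$. Theorem 2 states that, for **every** marginal kernel,
$$
d_{\mathrm{TV}}\big(\text{output},\mathrm{DPP}(K)\big)\le 100\,(Nu+Fv).
$$
Here $N\le n^2$ counts the entries of the factors, $F\le n^3/3$ counts the multiplications, $u$ is the working roundoff, and $v\le u$ is the roundoff within inner products. Taking $u=v=0$ recovers Theorem 1.

Theorem 3 then shows that the orders $n^3u$ and $n^2u$ are sharp, and that maximum-entropy pivoting does not improve the former. Theorem 4 removes the error altogether. It samples a kernel with $b$-bit rational entries exactly, in $(n^3+n^2b)\log^{O(1)}(n+b)$ expected bit operations. By comparison, executing Theorem 1 exactly generally needs numbers of at least $nb$ bits. That costs about $n^4b$, or $n^{\omega+1}b$ with matrix multiplication of exponent $\omega$.

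## 2 Componentwise sensitivity of generic DPPs

Absolute values and inequalities of matrices are entrywise, $\circ$ is the entrywise product, and $\Sigma(\delta)$ is the sum of the entries of a matrix $\delta$.

Let $A$ be any complex $n\times n$ matrix, with columns $a_j$. For $Y\subseteq[n]$, put $a_j^Y=a_j$ if $j\in Y$ and $a_j^Y=e_j-a_j$ otherwise. Define
$$
\mu_A(Y)=\det(a_0^Y,\dots,a_{n-1}^Y)=(-1)^{|Y^c|}\det(A-\mathbb 1_{Y^c}),
$$
where $\mathbb 1_{Y^c}$ is the diagonal indicator of the complement of $Y$. Multilinearity gives $\sum_{Y\supseteq S}\mu_A(Y)=\det(A_S)$. Thus $A$ is a marginal kernel exactly when $\mu_A\ge0$, and in that case $\mu_A$ is the law of $\mathrm{DPP}(A)$.

For finite lists $P_0,\dots,P_{n-1}$ of vectors in $\mathbb C^n$, let
$$
V(P_0,\dots,P_{n-1})=\sum_{p_0\in P_0,\dots,\,p_{n-1}\in P_{n-1}}|\det(p_0,\dots,p_{n-1})|.
$$
This function is symmetric, and it is additive under concatenation in each slot. It does not increase if vectors are deleted from a list, or if several vectors in a list are replaced by their sum.

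For real vectors, $V$ is $n!$ times a mixed volume of zonotopes, and the next proposition consists of the classical Alexandrov–Fenchel and Fenchel inequalities. The complex case follows from known results on Lorentzian polynomials.

**Proposition 1.** *Fix $n-2$ of the lists, and write $\langle P,Q\rangle$ for the value of $V$ with $P,Q$ in the remaining two slots. Then*
$$
\langle P,P\rangle\langle Q,Q\rangle\le\langle P,Q\rangle^2, \tag{1}
$$
$$
\langle Q,Q\rangle\langle P,R\rangle\le2\langle P,Q\rangle\langle Q,R\rangle. \tag{2}
$$

*Proof.* Enumerate the vectors of all the lists as $z_1,\dots,z_m$. The polynomial
$$
\det\Big(\sum_a x_az_az_a^H\Big)=\sum_{|S|=n}|\det(z_a:a\in S)|^2\prod_{a\in S}x_a
$$
is stable, hence Lorentzian [6, Proposition 2.2]. For homogeneous polynomials, being Lorentzian is equivalent to strong log-concavity [6, Theorem 2.30]. A multiaffine homogeneous strongly log-concave polynomial remains so when its coefficients are raised to a fixed power in $[0,1]$ [1, Theorem 1.7]. Therefore
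$$
g=\sum_{|S|=n}|\det(z_a:a\in S)|\prod_{a\in S}x_a
$$
is Lorentzian.

Let $\partial_P$ be the sum of the partial derivatives belonging to a list $P$. Then $V(P_0,\dots,P_{n-1})=\partial_{P_0}\cdots\partial_{P_{n-1}}g$. Derivatives in nonnegative directions preserve the Lorentzian property [6, Corollary 2.11]. So $\langle\cdot,\cdot\rangle$ is given by the Hessian of a Lorentzian quadratic, which has nonnegative entries and at most one positive eigenvalue.

Both claims are trivial if $\langle Q,Q\rangle=0$. Otherwise the eigenvalue condition makes
$$
h(P,R)=\langle P,Q\rangle\langle Q,R\rangle-\langle Q,Q\rangle\langle P,R\rangle
$$
a positive semidefinite form. The inequality $h(P,P)\ge0$ is (1). Cauchy–Schwarz gives $-h(P,R)\le\sqrt{h(P,P)h(R,R)}\le\langle P,Q\rangle\langle Q,R\rangle$, which is (2). ∎

We now introduce the potential used in the error analysis. Let $W\ge0$ be an $n\times n$ matrix, thought of as a budget for errors that may still be committed. Define $\Phi_Y(A,W)$ as the value of $V$ whose $j$-th list is $(a_j^Y,W_{0j}e_0,\dots,W_{n-1,j}e_{n-1})$. By additivity,
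$$
\Phi(A,W):=\sum_{Y\subseteq[n]}\Phi_Y(A,W)=V(P_0,\dots,P_{n-1}),
$$
where
$$
P_j=(a_j,\ e_j-a_j,\ 2W_{0j}e_0,\dots,2W_{n-1,j}e_{n-1}). \tag{3}
$$
For the empty matrix we set $\Phi=1$.

Each $\Phi_Y$ is a polynomial in $W$ with nonnegative coefficients and constant term $|\mu_A(Y)|$. The first two vectors of $P_j$ add up to $e_j$, so *replacing $P_j$ by the single vector $e_j$, in any slot, never increases $V$*. In particular $\Phi\ge1$ always. For a marginal kernel, $\Phi(K,0)=1$.

**Proposition 2.**

1. *If $W'\ge0$ and $|E|+W'\le W$, then $\Phi_Y(A+E,W')\le\Phi_Y(A,W)$.*
2. *Suppose that $W$ vanishes on row and column $k$. Let $\pi=A_{kk}$ if $k\in Y$ and $\pi=A_{kk}-1$ otherwise, and suppose $\pi\ne0$. Then, with $J=[n]\setminus\{k\}$,*
$$
\Phi_Y(A,W)=|\pi|\,\Phi_{Y\cap J}\big(A_J-A_{J,k}\pi^{-1}A_{k,J},\,W_J\big).
$$

*Proof.* For the first claim, split $(A+E)_j^Y=a_j^Y\pm\sum_iE_{ij}e_i$ into its summands and use the triangle inequality in each slot.

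For the second, apply to every vector the row operations that eliminate the off-diagonal entries of column $k$ with pivot $\pi$. They have determinant one and fix $e_i$ for $i\ne k$. The only nonzero vector in slot $k$ becomes $\pm\pi e_k$. Expanding each determinant along that slot gives the formula. ∎

The next estimate is the key one. It says that enlarging the budget in proportion to the current entries is cheap, however large those entries are.

**Proposition 3.** *For every complex matrix $A$ and all matrices $W,\delta\ge0$,*
$$
\frac1{\Phi(A,\,W+\delta\circ|A|)}\ \ge\ \frac1{\Phi(A,W)}-2\Sigma(\delta).
$$

*Proof.* It suffices to prove, for all $W\ge0$ and all $i,j$, that
$$
|A_{ij}|\,\frac{\partial\Phi}{\partial W_{ij}}\le2\Phi^2. \tag{4}
$$
Indeed, (4) shows that $s\mapsto1/\Phi(A,W+s\,\delta\circ|A|)$ has derivative at least $-2\Sigma(\delta)$.

By (3), $\partial\Phi/\partial W_{ij}$ is twice the value of $V$ with $P_j$ replaced by $e_i$. For $i=j$ this is at most $2\Phi$. Keeping only $a_j$ in slot $j$ and replacing every other $P_k$ by $e_k$ shows that $|A_{jj}|\le\Phi$. This proves (4) on the diagonal.

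For $i\ne j$, fix the lists $P_k$ with $k\notin\{i,j\}$. In the notation of Proposition 1,
$$
\frac{\partial\Phi}{\partial W_{ij}}=2\langle P_i,e_i\rangle\le2\langle P_i,P_i\rangle.
$$
In $\langle P_j,P_j\rangle$, replace each fixed list $P_k$ by $e_k$. The choices $(a_j,e_j-a_j)$ and $(e_j-a_j,a_j)$ for the two free slots then each contribute $|A_{ij}|$. Hence $2|A_{ij}|\le\langle P_j,P_j\rangle$, and (1) gives
$$
|A_{ij}|\frac{\partial\Phi}{\partial W_{ij}}\le\langle P_i,P_i\rangle\langle P_j,P_j\rangle\le\langle P_i,P_j\rangle^2=\Phi^2. \qquad ∎
$$

As a first consequence, let $K$ be a marginal kernel and let $|E|\le\epsilon|K|$, with $2n^2\epsilon<1$. Expanding by columns gives $|\mu_{K+E}(Y)-\mu_K(Y)|\le\Phi_Y(K,\epsilon|K|)-\Phi_Y(K,0)$. Therefore
$$
\sum_Y|\mu_{K+E}(Y)-\mu_K(Y)|\le\frac{2n^2\epsilon}{1-2n^2\epsilon},
$$
whether or not $K+E$ is a marginal kernel.

## 3 Finite-precision, factorization-based DPP sampling

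Rounding errors depend on the random decisions, so they cannot be treated as one fixed perturbation of $K$. We first analyze an abstract process that allows this dependence.

**Definition 2.** A **perturbed elimination with budget $\Delta$** starts from $B_0=K$. At step $t=0,\dots,n-1$ it holds a matrix $B_t$ on the remaining indices and does the following.

1. It selects a remaining index $k$ and a matrix $\delta_t\ge0$, and sets $W_t=\sum_{s\le t}\delta_s\circ|B_s|$.
2. It randomly keeps or rejects $k$. Let $q_t>0$ be the conditional probability of the decision taken.
3. It selects $E_t$, supported on row and column $k$, with $|E_t|\le W_t$. The pivot $\pi_t$ is $(B_t+E_t)_{kk}$, reduced by one if $k$ was rejected. We require $|\pi_t|\ge q_t$.
4. It lets $B_{t+1}$ be the Schur complement of $B_t+E_t$ formed with the pivot $\pi_t$.

Each selection is a function of the decisions made before it, and $\sum_t\Sigma(\delta_t)\le\Delta$ must hold on every run. Matrices are implicitly restricted to the remaining indices.

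**Proposition 4.** *If $K$ is a marginal kernel, then the law $\nu$ of the kept set satisfies $d_{\mathrm{TV}}(\nu,\mu_K)\le16\Delta$.*

*Proof.* Fix a history of $t$ decisions that has positive probability. Let $\nu_t$ be the conditional law of the rest of the sample. With $W_{-1}=0$, put
$$
\varphi_t=\Phi(B_t,W_{t-1}),\qquad
g_t=\sum_Y\big(\nu_t(Y)-\Phi_Y(B_t,W_{t-1})\big)_+,\qquad
\Delta_t=\Delta-\sum_{s<t}\Sigma(\delta_s).
$$
We prove by backward induction that
$$
g_t\le\varphi_t-1+16\Delta_t. \tag{5}
$$
At $t=0$ this is the proposition, since $\varphi_0=1$ and $g_0=d_{\mathrm{TV}}(\nu,\mu_K)$. At $t=n$ it holds because $g_n=0$ and $\varphi_n=1$.

Let $t<n$, and write $\eta=\Sigma(\delta_t)\le\Delta_t$ and $\varphi'=\Phi(B_t,W_t)$. Since $g_t\le1$, inequality (5) is trivial when $\varphi_t\ge2-16\eta$. Otherwise $1\le\varphi_t<2-16\eta$, so $\eta<1/16$, and Proposition 3 gives
$$
\varphi'-\varphi_t\le\frac{2\eta\varphi_t^2}{1-2\eta\varphi_t}\le\frac{8\eta(1-8\eta)^2}{1-4\eta}\le8\eta. \tag{6}
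$$

Consider a decision of positive probability at step $t$, and any $Y$ consistent with it. Apply both parts of Proposition 2, taking $W'$ to be $W_t$ with row and column $k$ set to zero. This yields
$$
\Phi_Y(B_t,W_t)\ge|\pi_t|\,\Phi_{Y\setminus\{k\}}(B_{t+1},W_t)\ge q_t\,\Phi_{Y\setminus\{k\}}(B_{t+1},W_t). \tag{7}
$$
Let $\mathbb E$ denote expectation over this one decision. Summing (7) gives $\mathbb E\varphi_{t+1}\le\varphi'$. Since $\nu_t(Y)=q_t\,\nu_{t+1}(Y\setminus\{k\})$, inequality (7) also gives
$$
\sum_Y\big(\nu_t(Y)-\Phi_Y(B_t,W_t)\big)_+\le\mathbb Eg_{t+1}.
$$
Passing from $W_{t-1}$ to $W_t$ increases each $\Phi_Y$, by a total of $\varphi'-\varphi_t$. Using the induction hypothesis, we obtain
$$
g_t\le(\varphi'-\varphi_t)+\mathbb Eg_{t+1}\le2(\varphi'-\varphi_t)+\varphi_t-1+16(\Delta_t-\eta).
$$
By (6), this implies (5). ∎

Algorithm 1 is the sampler of Theorem 1, with clipping added and the order of summation left open.

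**Algorithm 1 (finite-precision DPP sampling).**

```
for t in range(n):
  for each structurally nonzero (i,j) with min(i,j) = t:
    c[i,j] := K[i,j] - sum(L[i,s] * U[s,j] for s < t)
  keep t with probability min(1, max(0, Re c[t,t]))
  U[t,t] := c[t,t] if t is kept else c[t,t] - 1
  U[t,j] := c[t,j] and L[i,t] := c[i,t] / U[t,t] for i, j > t
```

We use the standard model of floating-point arithmetic, with deterministic rounding and without overflow or underflow [10].

- Each multiplication or addition in the formula for $c_{ij}$ has relative error at most $v$.
- Rounding an entry of $K$, storing a finished $c_{ij}$, subtracting one, and dividing each have relative error at most $u$, where $v\le u$.

For complex arithmetic, $u$ and $v$ are small constant multiples of the unit roundoffs [10, Lemma 3.5]. Let $N$ be the number of entries $c_{ij}$, always including the diagonal, and let $F$ be the number of products $L_{is}U_{sj}$.

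Order the terms of $c_{ij}$ as $K_{ij},-L_{i0}U_{0j},-L_{i1}U_{1j},\dots$, omitting structurally zero products. Call the summation **consecutive** if it follows a parenthesization of this sequence that is fixed in advance. The usual dense right-, left- and up-looking algorithms are consecutive. So are blocked, tiled and multifrontal algorithms that accumulate contributions in elimination order.

**Theorem 2 (Finite-precision factorization-based DPP sampling).** *Let $K$ be any marginal kernel. Algorithm 1 almost surely never divides by zero. With consecutive summation, its output law $\nu$ satisfies*
$$
d_{\mathrm{TV}}(\nu,\mu_K)\le100\,(Nu+Fv).
$$
*The same bound holds for the dense right-looking algorithm under any rule that selects each diagonal pivot before its draw. For arbitrary orders of summation, the bound holds with $nF$ in place of $F$.*

*Proof.* Let $\pi_t$ be $c_{tt}$ if $t$ is kept, and the unrounded number $c_{tt}-1$ otherwise. In either case, the clipping ensures that the decision taken has probability at most $|\pi_t|$. In particular the pivot is almost surely nonzero. For the bound we may assume $Nu+Fv\le0.01$.

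Using the computed factors, define in exact arithmetic
$$
(B_t)_{ij}=K_{ij}-\sum_{s<t}L_{is}U_{sj}\qquad(i,j\ge t).
$$
Define $E_t$ on row and column $t$ by
$$
(B_t+E_t)_{tt}=c_{tt},\qquad(B_t+E_t)_{tj}=U_{tj},\qquad(B_t+E_t)_{it}=L_{it}\pi_t\qquad(i,j>t).
$$
Then $B_{t+1}$ is the Schur complement required by Definition 2. It remains to find a budget that covers $E_t$. Structural zeros incur no error.

Fix a computed entry $(i,j)$ with $\min(i,j)=t$ and with $f$ products, and abbreviate $b_s=(B_s)_{ij}$. Its sum is evaluated along a binary tree with $f+1$ leaves. For a node $w$, let $\sigma_w$ be the exact sum of the terms below it, and let $\epsilon_w$ be the relative error committed there. Induction on the tree shows that the computed sum $\hat b$ satisfies
$$
\hat b-b_t=\sum_w\epsilon_w\sigma_w\prod_{w'\text{ strictly above }w}(1+\epsilon_{w'}).
$$
Each product has modulus at most $(1+v)^f\le1.011$.

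At most three further roundings affect this entry: storage, the shift of the pivot, and division. Hence $(B_t+E_t)_{ij}=\hat b(1+\theta)$ with $|\theta|\le(1+u)^2/(1-u)-1\le3.1u$. It follows that
$$
|(E_t)_{ij}|\le3.1u|b_t|+1.05u|b_0|+1.05v\sum\nolimits'_w|\sigma_w|, \tag{8}
$$
where the last sum runs over the $2f$ nodes other than the leaf $K_{ij}$.

The term $-L_{is}U_{sj}$ equals $b_{s+1}-b_s$. With consecutive summation, each $\sigma_w$ therefore telescopes to one of $b_0,\dots,b_t$ or to a difference of two of them. Thus (8) is at most $\sum_{s\le t}(\delta_s)_{ij}|b_s|$, with coefficients that are fixed in advance and total at most $4.2(u+fv)$. Summing over the entries gives the budget $\Delta=4.2(Nu+Fv)$, and Proposition 4 proves the bound.

In the dense right-looking algorithm, the nodes in (8) have values $b_{s+1}-b_s$ and $b_{s+1}$ for $s<t$. The coefficient of $|b_s|$ then depends only on $s$ and on whether $(i,j)$ lies in the pivot row or column at step $s$. This is known before the draw at step $s$, so the same budget is valid with pivoting.

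For an arbitrary tree, each leaf contributes to at most $f+1\le n$ nodes. Hence
$$
\sum\nolimits'_w|\sigma_w|\le n\Big(|b_0|+\sum_s\big(|b_s|+|b_{s+1}|\big)\Big),
$$
where $s$ runs over the $f$ products. These coefficients do not depend on the tree. They total at most $4nf$ if $f\ge1$, and the left side is empty if $f=0$. This gives the last claim. ∎

The likelihood statement of Theorem 1 also carries over. The product of the clipped probabilities used during a run is $\nu(\mathbf Y)$, and
$$
\mathbb E_{\mathbf Y\sim\nu}\left|\frac{\mu_K(\mathbf Y)}{\nu(\mathbf Y)}-1\right|\le2\,d_{\mathrm{TV}}(\nu,\mu_K).
$$

For a dense kernel, Theorem 2 gives error $O(n^3u)$ when $v=u$. A left-looking algorithm with $v\le u/n$ has error $O(n^2u)$, although it stores all its factors in working precision. For a sparse-direct sampler, each arithmetic operation costs only $O(u)$ in total variation. On a two-dimensional grid ordered by nested dissection, for example, the error is $O(n^{3/2}u)$.

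## 4 Worst-case kernels for finite-precision DPP sampling

In this section arithmetic is real and binary, with $p$-bit significands, rounding to nearest, and $u=2^{-p}$. The lower bounds thus concern actual rounding errors, rather than errors merely allowed by the model.

**Proposition 5.** *Let $r\ge2$ be a power of two. There are a real matrix $K_0$ of order $2r+4$ and zero-one vectors $x,y$ such that, for $|\theta|\le1/(32r^2)$, the matrix $K_\theta=K_0+\theta xy^T$ has the following properties.*

1. *It is a marginal kernel, $\mu_{K_\theta}$ is affine in $\theta$, and $d_{\mathrm{TV}}(\mu_{K_\theta},\mu_{K_0})=r^2|\theta|/2$.*
2. *Its entries on the support of $xy^T$ lie in $(\frac18,\frac14)$, and its diagonal entries lie outside $[\frac14,\frac34]$.*
3. *The entries of $K_0$ are multiples of $1/(1024r^2)$ in $[-1,1]$.*

*Proof.* Let the random pair $(\xi,\zeta)$ equal $(0,0)$ with probability $25/32$ and $(r+1,r+1)$ with probability $6/32$. Let it equal $(i,j)\in\{1,\dots,r\}^2$ with probability $1/(32r^2)+\theta(-1)^{i+j}$. On the ordered ground set $0,\dots,r+1,0',\dots,(r+1)'$, define
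$$
\mathbf Y=\{i:i\le\xi\}\cup\{j':j\ge\zeta\}.
$$
Its law is affine in $\theta$ and has the stated total variation distance. The numbers $\rho_i=\mathbb P[\xi\ge i]$ and $\sigma_j=\mathbb P[\zeta\le j]$ do not depend on $\theta$.

The set $\mathbf Y$ is the trajectory of an increasing Markov chain, so it is determinantal by a theorem of Borodin [5]. We recall the argument. Let $h(z)$ be the probability of visiting $z$. Let $Q(w,z)$ be the probability of visiting $z$ after $w$, given a visit to $w$, so that $Q(w,z)=0$ unless $w<z$. Consider the matrix with $(z,w)$ entry $h(z)-Q(w,z)$. In its principal minor on $z_1<\dots<z_k$, subtract the last column from the others and expand along the first row. The result is $h(z_1)\prod_{a<k}Q(z_a,z_{a+1})$, which is the probability of visiting all $k$ states.

Dividing each unprimed row $i$ by $\rho_i$ and multiplying column $i$ by $\rho_i$ preserves principal minors. It gives the kernel
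$$
K_{ik}=\rho_k-1_{k<i},\qquad K_{ij'}=1,\qquad K_{j'l'}=\sigma_j-1_{l<j},\qquad K_{j'i}=\rho_i\sigma_j-\mathbb P[\xi\ge i,\ \zeta\le j].
$$
Summing the alternating signs shows that this is $K_0+\theta xy^T$. Here $x$ indicates the $j'$ with $j$ odd and $1\le j\le r$, and $y$ indicates the even $i$ with $1\le i\le r$. Property 3 follows by inspection. The diagonal lies in $[\frac6{32},\frac7{32}]\cup[\frac{25}{32},1]$.

For $1\le i,j\le r$, put $\alpha=(r+1-i)/r$ and $\beta=j/r$. Then
$$
1024\,(K_0)_{j'i}=(6+\alpha)(25+\beta)-32\alpha\beta\in[150,175],
$$
as one checks at the corners of the unit square. Since $|\theta|\le8/1024$, property 2 follows. ∎

**Theorem 3 (Sharpness).** *Let $r\ge2$ be a power of two with $1024r^2u\le1$.*

1. *Every algorithm that receives only the rounded kernel has total variation error at least $r^2u/64$ on some marginal kernel of order $2r+4$.*
2. *Suppose also that $8r^3u\le1$. Then the right-looking form of Algorithm 1, with $v=u$, has error at least $r^3u/64$ on some exactly representable marginal kernel of order at most $3r+4$. This remains true with maximum-entropy pivoting, with ties broken by index.*

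*Proof.* The matrix $K_0$ is representable, and the spacing of the floating-point numbers in $[\frac18,\frac14]$ is $u/4$. Hence $K_{u/16}$ rounds to $K_0$. The two laws are at distance $r^2u/32$, which proves the first claim.

For the second, let $\mathbf 1$ be the all-ones vector of length $r$, and consider the representable matrix
$$
\widetilde K=\begin{pmatrix}\frac14I_r&\frac u{16}\mathbf 1y^T\\[2pt] x\mathbf 1^T&K_0\end{pmatrix}.
$$
In exact elimination, each of the first $r$ indices is kept independently with probability $\frac14$. The trailing block always has the form $K_\theta$. Keeping an index changes $\theta$ by $-u/4$, and rejecting it changes $\theta$ by $u/12$. Thus $|\theta|\le ru/4\le1/(32r^2)$ throughout. It follows that $\mu_{\widetilde K}\ge0$, so $\widetilde K$ is a marginal kernel. Its marginal law on the trailing indices is $\mu_{K_0}$.

In floating point, the update $-u/4$ is performed exactly. The other update is smaller than half a spacing and is lost. After $r$ steps, the algorithm therefore holds the representable kernel $K_\Theta$, where $-4\Theta/u$ is binomial with parameters $r$ and $\frac14$. It then continues exactly as it would on input $K_\Theta$.

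Let $e$ be the algorithm's largest error over $\widetilde K$ and the possible values of $K_\Theta$. On input $\widetilde K$, the law of the trailing part of the output is within $e$ of $\mu_{K_0}$. It is also within $e$ of $\mathbb E\mu_{K_\Theta}=\mu_{K_{-ru/16}}$. These two laws are at distance $r^3u/32$, so $e\ge r^3u/64$.

By property 2, maximum-entropy pivoting also eliminates the first $r$ indices first, and the same argument applies. ∎

For $n\ge10$ and $u\le2^{-24}$, take $r$ as large as the hypotheses allow. Theorems 2 and 3 then show that the worst-case error of Poulson's sampler, over kernels of order at most $n$, is $\Theta(\min(1,n^3u))$. For small $\epsilon$, it achieves error $\epsilon$ with $3\log_2n+\log_2(1/\epsilon)+O(1)$ bits, and it needs that many. With extended accumulation the coefficient $3$ becomes $2$, and no algorithm reading the rounded kernel does better.

## 5 Exact DPP sampling with logarithmic precision

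To sample exactly, we certify that a floating-point run made the same decisions as an exact run, and use rational arithmetic only when the certificate fails. Certification by approximate inverses and interval arithmetic is standard [16]. What must be shown is that logarithmic precision almost always suffices, for every kernel.

The next proposition supplies a diagonal scaling that is used only in the analysis. For real kernels, its bound on the entries follows, up to a constant, from Rump's work on the sign-real spectral radius [15]. We also need to control the inverses. Unmarked norms are spectral norms.

**Proposition 6.** *For every marginal kernel $K$ there is $D=\mathrm{diag}(d)$, with $1\le d_i\le2^nn!\,(1+\max_{j,k}|K_{jk}|)^n$, such that $K'=D^{-1}KD$ has entries of modulus at most one and*
$$
\mathbb E\sum_{t=1}^n\Big\|\big((K'-\mathbb 1_{\mathbf Y^c})_{[t]}\big)^{-1}\Big\|\le4n^3,\qquad\mathbf Y\sim\mathrm{DPP}(K).
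$$

*Proof.* Use the lists (3) with $A=K$ and $W=0$, so that $V(P_0,\dots,P_{n-1})=1$. Put $M_{ii}=1$. For $i\ne j$, let $2M_{ij}$ be the value of $V$ with $P_i$ replaced by a second copy of $P_j$. The proof of Proposition 3 gives $|K_{ij}|\le M_{ij}$ and $M_{ij}M_{ji}\le\frac14$ for $i\ne j$.

For distinct $i,j,k$, leave slots $i$ and $j$ free. Then (2) gives
$$
4M_{ij}M_{jk}=\langle P_j,P_j\rangle\langle P_i,P_k\rangle\le2\langle P_i,P_j\rangle\langle P_j,P_k\rangle=4M_{ik}.
$$
Consequently $d_i=\max_kM_{ik}$ satisfies $M_{ij}d_j\le d_i$. The stated upper bound on $d_i$ follows by expanding the determinants. Passing from $K$ to $K'$ multiplies $M_{ij}$ by $d_j/d_i$. We may therefore assume that $K=K'$ and that every $M_{ij}\le1$.

Write $B=K-\mathbb 1_{\mathbf Y^c}$. The probability of the observed value of $\mathbf Y\cap[t]$ is $|\det B_{[t]}|$. By Cramer's rule, $\mathbb E|(B_{[t]}^{-1})_{ji}|$ is thus at most twice the value of $V$ with $P_j$ replaced by $e_i$ and with $P_k$ replaced by $e_k$ for all $k\ge t$. This bound is at most $4M_{ji}\le4$ if $i\ne j$, and at most $2$ if $i=j$. Summing over $i,j,t$ proves the claim. ∎

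**Theorem 4 (Exact sampling with short words).** *Let $K$ be a marginal kernel whose entries have real and imaginary parts given as ratios of $b$-bit integers. An exact sample from $\mathrm{DPP}(K)$ can be drawn from fair random bits in $(n^3+n^2b)\log^{O(1)}(n+b)$ expected bit operations.*

*Proof.* Let $\tau_0,\dots,\tau_{n-1}$ be independent and uniform on $[0,1]$, with their bits generated on demand. The *exact run* is the algorithm of Theorem 1 that keeps $t$ when $\tau_t<p_t$, where $p_t$ is the current diagonal entry. Our algorithm always returns the output of this run.

Put $m=n+b$. Every number in the exact run is a ratio of minors, so rational arithmetic performs it in expected time $m^{c_0}$ for an absolute constant $c_0$. Up to logarithmic factors, this remains true conditional on any $O(\log m)$ leading bits of each $\tau_t$.

Let $T$ be the least power of two with $T\ge12n^3m^{c_0}$. Set $\epsilon=1/T$ and $u=v=T^{-C}$, where $C$ is a sufficiently large absolute constant. Let $\hat\tau_t$ be $\tau_t$ truncated to $\log_2T$ bits. We use a sufficiently large exponent range $\pm m^{O(1)}$, so every floating-point number has $O(\log m)$ bits.

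*The algorithm.*

1. Run Algorithm 1, keeping $t$ when $\hat\tau_t<\operatorname{Re}c_{tt}$. At each step, test that $|\hat\tau_t-\operatorname{Re}c_{tt}|>2\epsilon$. Let $Y$ be the result, let $B=K-\mathbb 1_{Y^c}$, and let $\Pi=\mathrm{diag}(\pi_t)$, with $\pi_t$ as in the proof of Theorem 2.
2. By substitution, compute unit lower and unit upper triangular matrices $X\approx L^{-1}$ and $Z\approx U^{-1}\Pi$. Using interval arithmetic, compute a rigorous bound $R\ge|XBZ-\Pi|$.
3. Give weight $\lceil\log_2(nR_{ij}/\epsilon)\rceil$ to each arc $(i,j)$ with $R_{ij}>0$, loops included. Use the Bellman–Ford algorithm to test that no cycle has positive weight.
4. If all tests pass and no overflow occurred, return $Y$. Otherwise perform the exact run with the same $\tau_t$.

After the input is rounded, steps 1–3 take $O(n^3)$ operations on $O(\log m)$-bit numbers.

*Correctness.* Suppose that the tests pass. The first test implies $|\pi_t|\ge2\epsilon$. The absence of positive cycles gives a positive diagonal similarity after which every entry of $G=XBZ-\Pi$ has modulus at most $\epsilon/n$. Such a similarity does not change pivots.

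In this scaling $\|G\|_\infty\le\epsilon$, so each leading block of $\Pi+G$ has an inverse of $\infty$-norm at most $1/\epsilon$. The entries of $((\Pi+G)_{[t]})^{-1}G_{[t],t}$ therefore have modulus at most one. It follows that the $t$-th pivot of $\Pi+G$ differs from $\pi_t$ by at most $\sum_j|G_{tj}|\le\epsilon$.

The matrices $B$ and $XBZ$ have the same leading minors, and hence the same pivots. So if the two runs agree before step $t$, then $|p_t-c_{tt}|\le\epsilon$. Since $|\tau_t-\hat\tau_t|\le\epsilon$, the first test forces them to agree at step $t$ as well. Thus $Y$ is the output of the exact run.

*Probability of success.* We analyze the computation in the scaling of Proposition 6. This is legitimate because componentwise rounding bounds and cycle products are invariant under diagonal similarity. For the moment we ignore the exponent range.

Now let $B$ be formed from the output of the exact run. By Markov's inequality and a union bound, the following holds except with probability $4n^3/T+8n\epsilon\le m^{-c_0}$:
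$$
\|B\|\le T,\qquad\|B_{[t]}^{-1}\|\le T\ \text{ for all }t,\qquad|\tau_t-p_t|>4\epsilon\ \text{ for all }t. \tag{9}
$$
We show that (9) makes every test pass. Below, the exponent in $T^{O(1)}$ is absolute, and in particular independent of $t$ and $C$. Regard $U_{tt}$ as the unrounded $\pi_t$. The errors from the proof of Theorem 2, collected into one matrix $E$, satisfy
$$
|E_{ij}|\le O(nu)\Big(|K_{ij}|+\sum_{s<\min(i,j)}|L_{is}||U_{sj}|\Big). \tag{10}
$$

Suppose inductively that the first $t$ decisions agree with the exact run and that the entries of $E_{[t]}$ have modulus at most $T^{-8}$. Then $\|E_{[t]}\|\le T^{-7}$, so all leading blocks of $H=(B+E)_{[t]}=L_{[t]}U_{[t]}$ have inverses of norm at most $2T$. Up to trailing zeros:

- row $s$ of $L_{[t]}^{-1}$ is $(-H_{s,[s]}H_{[s]}^{-1},\,1)$;
- column $s$ of $U_{[t]}^{-1}$ is the last column of $H_{[s+1]}^{-1}$.

Both inverses therefore have norm $T^{O(1)}$, and so do $L_{[t]}=HU_{[t]}^{-1}$ and $U_{[t]}=L_{[t]}^{-1}H$.

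By (10), the next column $z=U_{[t],t}$ satisfies $\|L_{[t]}z-K_{[t],t}\|\le uT^{O(1)}(1+\|z\|)$. For large $C$ this gives $\|z\|\le T^{O(1)}$. The same argument bounds the next row of $L$. Thus the new entries of $E$ have modulus at most $uT^{O(1)}\le T^{-8}$.

We also have
$$
c_{tt}=(K+E)_{tt}-(K+E)_{t,[t]}\,H^{-1}(K+E)_{[t],t},
$$
and $p_t$ is the same expression with $E=0$. Since $\|H^{-1}-B_{[t]}^{-1}\|\le2T^2\cdot T^{-7}$, we get $|c_{tt}-p_t|\le10T^4\cdot T^{-7}\le\epsilon$. By (9), the first test passes at step $t$ and the decisions agree. This completes the induction.

At the end, $LU=B+E$ with $\|E\|\le uT^{O(1)}$. The matrices $L$, $U$, $\Pi$ and their inverses all have norm $T^{O(1)}$. Backward stability of substitution [10, Theorem 8.5] puts $X$ and $Z$ within $uT^{O(1)}$ of their targets. The interval evaluation adds at most $O(nu)\big(|X|(|K|+I)|Z|+|\Pi|\big)$. Hence $R_{ij}\le uT^{O(1)}\le\epsilon/(2n)$ in this scaling. The factor two absorbs the ceilings in step 3, so no cycle has positive weight.

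Finally, the entries of $D$ lie between $1$ and $2^{m^{O(1)}}$. With a sufficiently large polynomial exponent range, no overflow occurs under (9). Each underflow contributes an absolute error that is below $u$ after scaling, which the terms $uT^{O(1)}$ already absorb. The exact run is therefore needed with probability at most $m^{-c_0}$, and its contribution to the expected cost is polylogarithmic. ∎

## 6 Conclusions

Unpivoted elimination is unstable as a general factorization method, but as a DPP sampler it is stable on every marginal kernel. Its worst-case total variation error is $\Theta(\min(1,n^3u))$. Extended accumulation attains the optimal order $n^2u$, and an inexpensive certificate turns the floating-point algorithm into an exact one.

The guarantees assume that the kernel is supplied with small componentwise relative error. Any larger error made while forming it, for example by inverting a Kasteleyn matrix, must be assessed separately. We have not optimized the constants.

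Two questions remain. Our worst-case kernels are non-Hermitian, and the trace-norm bound of [4] suggests that a smaller power of $n$ may suffice for Hermitian kernels. Fast matrix multiplication does not obey componentwise error bounds, so our analysis leaves open whether every DPP with short rational entries can be sampled in $n^{\omega+o(1)}$ bit operations.
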